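\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Bin}{Bin}

\title{\textbf{Compiling Discovery into a Fixed Generator:}\\[4pt]
\Large Greedy Prefix Search Nearly Matches Any Policy under a Gaussian Prior, with Polynomially More Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

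\begin{abstract}
Large Discovery Models divide scientific search between a generator and a Bayesian surrogate, and aim to store search expertise in the generator. How much of an optimal strategy can be stored in this way if the online search remains greedy? We show that almost all of its value can, for every known Gaussian-process prior with variance at most one on a finite design space. Our search rule fixes the generator's Gaussian noise variables one at a time. It estimates how the reward of random completions varies with the next variable, and sets that variable to the surrogate's standardised prediction error. Consider any deterministic policy that makes $T$ adaptive linear measurements and gains $v\ge0$ over the prior mean in expectation. We compile it into a fixed generator with which the rule gains at least $(1-\varepsilon)v-\varepsilon$ and recommends designs with exactly the same distribution. For bounded noise variance, the search uses $O((T+\log(2/\varepsilon))/\varepsilon)$ rounds and $\mathrm{poly}(T,1/\varepsilon)$ evaluations and generator calls. These bounds involve neither the size of the space nor the information gain. The argument also determines the optimal gain of $T$ linear measurements within a factor of $8$, as the largest expected Gram--Schmidt length of a generator with $T$ noise variables. The compilation takes the policy as input and does not itself find an optimal one.
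\end{abstract}

\section{Introduction}
\label{sec:intro}

In a large space of molecules, sequences or programs, a search usually ends long before most of the uncertainty is resolved. The global optimum is then out of reach, and the natural benchmark is the best policy with a given experimental budget. That policy may be far from greedy. It can test poor designs because they are informative, postpone choices, and measure one quantity only to decide what to measure next.

The Large Discovery Model (LDM) of \citet{yu2026} avoids such planning. A generator proposes designs, a Gaussian-process surrogate steers it by a one-step rule, and a slower loop distils search experience into the generator's weights. Its authors also suggest steering partial generations through a \emph{prefix value function}, and leave the evaluation of this variant to future work. Their regret bound does not say whether this division of labour gives anything up. It depends on coverage properties of the generator that are left uncontrolled, and on the maximum information gain, which can be linear in the budget when the space is large.

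We therefore ask: \emph{can greedy, prefix-guided search from a fixed generator be as good as the best discovery policy?} A generator that could name the experiments would simply be a policy, so we do not allow this. Our generator maps noise to designs and has no other input or output. The search evaluates only random completions of the current prefix, never backtracks, and follows the same rule on every task.

For known Gaussian priors, the answer is yes, up to an arbitrarily small loss and a polynomial increase in the number of evaluations. We make three contributions.

First, we give a greedy prefix rule and compute its expected gain for \emph{every} generator. With exact measurements, the gain equals a geometric quantity that we call the discovery length.

Second, we prove that any policy with $T$ linear measurements can be rewritten as a generator with $O_\varepsilon(T)$ noise variables, whose discovery length is at least $1-\varepsilon$ times the policy's gain. It follows that discovery length determines the optimal gain of $T$ linear measurements up to a universal constant.

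Third, we show that noisy evaluations and Monte Carlo simulation suffice. If the original policy uses evaluations and runs in polynomial time, then so do the compiled generator and the search, in exact real arithmetic. The same generator also keeps its gain guarantee on any normalised task whose kernel dominates the original one.

\S\ref{sec:setting} defines the benchmark, \S\ref{sec:prefix} derives the rule, and \S\ref{sec:algo} presents the algorithms. \S\ref{sec:theory} states the guarantees, \S\ref{sec:cases} works through examples, and \S\ref{sec:related} discusses earlier work. The proofs are in Appendix~\ref{app:proofs}.

\section{Search in Gaussian Design Spaces}
\label{sec:setting}

The following assumption is in force throughout.

\begin{assumption}[Gaussian reward]
\label{ass:gp}
The design space $\X$ is finite. The reward is $R\sim\mathcal{GP}(m,k)$, where $m$ and $k$ are known and $k(x,x)\le1$. An evaluation at $x$ returns $R(x)$ plus independent Gaussian noise of known variance $\lambda\ge0$.
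\end{assumption}

Finiteness avoids measure-theoretic complications; no bound depends on $|\X|$. We write
\[
R(x)=m(x)+\ip{\phi(x)}{g},\qquad g\sim\N(0,I_d),\qquad k(x,x')=\ip{\phi(x)}{\phi(x')}.
\]
We may enlarge $d$ by adding \emph{spare coordinates}, which are orthogonal to every $\phi(x)$. They supply independent noise.

\begin{definition}[Policies and gain]
A \emph{$T$-measurement policy} chooses vectors $h_1,\dots,h_T\in\R^d$ in sequence, observes $\ip{h_t}{g}$ after each choice, and recommends a design $X$. Each decision is a deterministic measurable function of the earlier observations. The \emph{gain} of a search procedure is
\[
\E[R(X)-m(X)]=\E\ip{\phi(X)}{g}.
\]
Let $W(T)$ be the supremum of the gain over $T$-measurement policies, with any number of spare coordinates.
\end{definition}

An evaluation at $x$ is the measurement $h=\phi(x)+\sqrt\lambda\,e$, where $e$ is a new spare coordinate vector. The class therefore contains all Bayesian optimisation policies, with unlimited lookahead and computation. It also contains policies that measure exact averages, contrasts or individual feature weights. A randomised policy is a mixture of deterministic ones, so randomisation increases neither the optimal gain nor the optimal expected reward.

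\section{Prefix Search}
\label{sec:prefix}

\subsection{Generators and Their Slopes}

A \emph{generator of length $n$} is a conditional distribution $p(x\mid z)$ on $\X$, indexed measurably by $z\in\R^n$. We call $z_1,\dots,z_n$ its \emph{tokens}. They may be viewed as the sampling noise of an autoregressive or diffusion model. Without steering, the tokens are independent standard normals, and we call the resulting law of $X\sim p(\cdot\mid z)$ the \emph{output law}. Under this unsteered distribution, define the \emph{slope vectors}
\begin{equation}
\label{eq:slope}
D_t=D_t(z_{<t})=\E[\,z_t\,\phi(X)\mid z_{<t}\,].
\end{equation}

For a fixed reward, the value of a prefix $z_{\le t}$ is the average of $R-m$ over its completions. The least-squares slope of this prefix value in $z_t$ is $S_t=\ip{D_t}{g}$. It tells us in which direction the next token should move.

\subsection{A Greedy Rule and Its Value}

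\emph{Exact prefix search} measures $S_t$ and sets
\begin{equation}
\label{eq:rule}
z_t=\frac{S_t-\mu_t}{\sigma_t},
\end{equation}
where $\mu_t$ and $\sigma_t$ are the surrogate's predictive mean and standard deviation for $S_t$, given the earlier slopes. If $\sigma_t=0$, it draws a fresh standard normal instead. After $n$ steps it recommends $X\sim p(\cdot\mid z)$.

\begin{definition}[Discovery length]
\label{def:length}
For vectors $D=(D_1,\dots,D_n)$ and $s\ge0$, let
\[
\ell_t^s(D)=\min_{\alpha\in\R^t,\ \alpha_t=1}\Big(\Big|\sum_{i\le t}\alpha_iD_i\Big|^2+s^2|\alpha|^2\Big)^{1/2}.
\]
Thus $\ell^0_t(D)$ is the distance from $D_t$ to the span of $D_1,\dots,D_{t-1}$. For a generator $p$ with slope vectors $D$, put $L_s(p)=\E\sum_{t\le n}\ell_t^s(D)$. Its \emph{discovery length} is $L(p)=L_0(p)$. Let $L^\star(n)$ be the supremum of $L(p)$ over generators of length $n$.
\end{definition}

The discovery length adds up the new part of each slope. It is defined by the generator and the kernel alone, without rewards or a choice of experiments. Note that $L_s(p)\ge L(p)$.

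\begin{proposition}[Value of exact prefix search]
\label{prop:value}
For every generator $p$, exact prefix search preserves the output law and has gain $L(p)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

Here and below, the law of a recommendation is averaged over the prior. Steering changes how the design depends on the reward while keeping its marginal law.

The rule is greedy in a precise sense. Any rule that sets $z_t=\ip{u_t}{g}$ along adaptively chosen orthonormal vectors has gain $\sum_t\E\ip{D_t}{u_t}$. Rule~\eqref{eq:rule} maximises each term in turn, with no regard for the later ones.

\section{The Algorithms}
\label{sec:algo}

\subsection{The Fast Loop: Search with Noisy Evaluations}

Algorithm~\ref{alg:search} estimates each slope from $B$ evaluated completions. It adds a small amount of noise, of size $s$, so that sampling errors do not use up directions needed later.

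\begin{algorithm}[ht]
\caption{Prefix Search with Noisy Evaluations}
\label{alg:search}
\begin{algorithmic}[1]
\Require Generator $p$ of length $n$; surrogate $(m,k,\lambda)$; batch size $B$; added noise level $s>0$.
\For{$t=1,\dots,n$}
\For{$i=1,\dots,B$}
\State Complete $z_{<t}$ with fresh standard normal tokens, the first of which is $\omega_{ti}$.
\State Draw a design $x_{ti}$ from $p$ at this completion, and observe its evaluation $r_{ti}$.
\EndFor
\State $Y_t\gets B^{-1}\sum_i\omega_{ti}\,(r_{ti}-m(x_{ti}))+s\zeta_t$, with a fresh $\zeta_t\sim\N(0,1)$.
\State For $t'\le t$, set $C_{tt'}=C_{t't}\gets B^{-2}\sum_{i,j}\omega_{ti}\,\omega_{t'j}\,k(x_{ti},x_{t'j})$.
\State Add $s^2+\lambda B^{-2}\sum_i\omega_{ti}^2$ to $C_{tt}$.
\State $\mu_t\gets C_{t,<t}C_{<t,<t}^{-1}Y_{<t}$ and $\sigma_t^2\gets C_{tt}-C_{t,<t}C_{<t,<t}^{-1}C_{<t,t}$.
\State $z_t\gets(Y_t-\mu_t)/\sigma_t$.
\EndFor
\State \Return $X\sim p(\cdot\mid z)$.
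\end{algorithmic}
\end{algorithm}

\subsection{The Slow Loop: Compiling a Policy}

Fix a $T$-measurement policy, which we call the \emph{teacher}. Let $F(y)$ be its recommendation when $g=y$, and add $n+T$ spare coordinates. The compiled generator outputs $F(y)$ for a \emph{simulated} vector $y\sim\N(0,I_d)$. It builds $y$ one coordinate $\xi_t=\ip{a_t}{y}$ at a time, along orthonormal vectors $a_t$ of its own choosing.

Let $P_t$ be the projection onto the orthogonal complement of $a_1,\dots,a_{t-1}$, and define the cross-covariance matrix
\begin{equation}
\label{eq:J}
J_t=\E\big[\phi(F(y))\,(P_ty)^\top\big],\qquad y\sim\N\Big(\sum_{i<t}\xi_ia_i,\ P_t\Big).
\end{equation}
Revealing $y$ along a new unit vector $a$ would give the slope vector $J_ta$. Algorithm~\ref{alg:compile} uses either $\widehat J_t=J_t$ or a Monte Carlo estimate $\widehat J_t$ with a fixed seed.

\begin{algorithm}[ht]
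\caption{The Compiled Generator}
\label{alg:compile}
\begin{algorithmic}[1]
\Require Tokens $z\in\R^n$. Fixed in advance: the teacher, a pattern $c\in\{0,1\}^n$, and the seeds.
\For{$t=1,\dots,n$}
\State $Q_t\gets$ the projection onto the orthogonal complement of $D'_1,\dots,D'_{t-1}$.
\If{$c_t=0$} \Comment{steered step}
\State Choose a unit vector $a_t$ in the range of $P_t$ that maximises $|Q_t\widehat J_ta_t|$.
\State $D'_t\gets\widehat J_ta_t$ and $\xi_t\gets z_t$.
\Else \Comment{silent step}
\State Let $h$ be the teacher's next measurement, and set $a_t\gets P_th/|P_th|$.
\State $D'_t\gets0$ and $\xi_t\gets\psi(z_t)$.
\State Give the teacher the outcome $\sum_{i\le t}\xi_i\ip{h}{a_i}$.
\EndIf
\EndFor
\State \Return $F(y)$, where $y\sim\N(\sum_{t\le n}\xi_ta_t,\,P_{n+1})$.
\end{algorithmic}
\end{algorithm}

If $P_th=0$ or the teacher has finished, a silent step takes any unit vector in the range of $P_t$. All such choices and ties are resolved by a fixed measurable rule. With $\Phi$ the standard normal distribution function, we use
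\[
\psi(z)=\Phi^{-1}\big(2\Phi(|z|)-1\big)\quad(z\ne0),\qquad \psi(0)=0.
\]
This map is even and preserves $\N(0,1)$. A silent token therefore advances the simulated teacher while having slope zero.

\section{Theoretical Analyses}
\label{sec:theory}

We begin with exact measurements and then turn to noisy evaluations.

\begin{theorem}[Compilation]
\label{thm:compile}
Suppose Assumption~\ref{ass:gp} holds, and let a $T$-measurement policy have gain $v$. For every $n\ge1$ and $q\in(0,1)$, there is a generator $p$ of length $n$ whose output law is the law of the policy's recommendation and for which
\[
L(p)\ \ge\ (1-q)\,\Prob\big(\Bin(n,q)\ge T\big)\,|v|.
\]
\end{theorem}

The proof tracks the nuclear norm of $Q_tJ_t$, that is, the sum of its singular values. This potential starts at $|v|$ or more and is zero once the teacher has finished. In expectation, each step lowers it by at most the largest singular value, and a steered step earns exactly that amount. Only silent steps can waste value. Just $T$ of them are needed, and placing them at random makes their share of the total equal to $q$.

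\begin{corollary}[The value of $T$ linear measurements]
\label{cor:formula}
Under Assumption~\ref{ass:gp}, for every $T\ge1$,
\[
\boxed{\,L^\star(T)\ \le\ W(T)\ \le\ 8\,L^\star(T).\,}
\]
Moreover, $L^\star(n)\ge(1-q)^2\,W(T)$ whenever $q\in(0,1)$ and $n\ge(2T+8\log(1/q))/q$.
\end{corollary}

Thus, up to a constant factor, optimising over adaptive measurement policies is the same as maximising a reward-free objective over generators. Allowing a larger constant multiple of $T$ tokens brings the factor arbitrarily close to one.

\begin{theorem}[Noisy search with any generator]
\label{thm:noisy}
Under Assumption~\ref{ass:gp}, for every generator $p$ of length $n$, Algorithm~\ref{alg:search} uses $nB$ evaluations and $nB+1$ generator calls, preserves the output law, and has gain at least
\[
\frac{L_{s/2}(p)}{\sqrt{1+2n(1+\lambda)/(Bs^2)}}\ -\ ns\ -\ n\sqrt{\frac{1+\lambda}{B}}.
\]
\end{theorem}

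Our main result combines the two loops. Given $T$ and $\varepsilon\in(0,1)$, set
\begin{equation}
\label{eq:params}
q=\frac\varepsilon3,\quad
n=\Big\lceil\frac{2T+8\log(1/q)}{q}\Big\rceil,\quad
s=\frac qn,\quad
B=\Big\lceil\frac{(1+\lambda)n^3}{q^3}\Big\rceil,\quad
M=\Big\lceil\frac{36\,n^5T}{q^4}\Big\rceil.
\end{equation}

\begin{theorem}[Prefix search nearly matches every policy]
\label{thm:main}
Suppose Assumption~\ref{ass:gp} holds, and let a $T$-measurement teacher have gain $v$. Use the parameters~\eqref{eq:params}. Compile the teacher with independent $c_t\sim\mathrm{Bernoulli}(q)$ and with $M$ simulated runs for each $\widehat J_t$, as specified in Appendix~\ref{app:main}. Run Algorithm~\ref{alg:search} with the resulting generator.
\begin{enumerate}
\item[(a)] \textup{(Value.)} The recommendation has exactly the law of the teacher's recommendation. On average over the pattern and seeds,
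\[
\boxed{\,\mathrm{gain}\ \ge\ (1-\varepsilon)\,|v|-\varepsilon.\,}
\]
In particular, the expected reward is at least the teacher's minus $\varepsilon(1+\sqrt T)$.
\item[(b)] \textup{(Transfer.)} Let $(\tilde m,\tilde k,\lambda)$ be another task on $\X$ that satisfies Assumption~\ref{ass:gp}, with $\tilde k-\rho^2k$ positive semidefinite for some $\rho\in(0,1]$. With the same generator and the surrogate $(\tilde m,\tilde k,\lambda)$, the average gain on this task is at least $\rho(1-\varepsilon)|v|-\varepsilon$.
\item[(c)] \textup{(Computation.)} If the teacher uses only evaluations, one generator call takes at most $nM+2$ simulated runs of the teacher, and polynomially many kernel calls and operations of exact real linear algebra.
\end{enumerate}
Some fixed choice of the pattern and seeds satisfies (a) and all instances of (b) simultaneously.
\end{theorem}

Take a teacher that is Bayes-optimal, or arbitrarily close to it, and rescale $\varepsilon$. Part~(a) then gives the optimal Bayesian simple regret of $T$ measurements up to any additive error, with polynomially many evaluations. Because the output law is preserved, any validity constraint that the teacher's recommendation always meets is also met, almost surely, by the search's recommendation.

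\section{Worked Examples}
\label{sec:cases}

\paragraph{Reweighting complete candidates can be exponentially slower.}
Let $\X=\{\pm1\}^T$ and $\phi(x)=x/\sqrt T$. The generator $x_t=\operatorname{sign}(z_t)$ has orthogonal slopes of norm $\sqrt{2/(\pi T)}$. Hence $L(p)=\sqrt{2T/\pi}$, the gain of the global optimum. In contrast, draw $N$ complete candidates from any generator that is neither steered nor shown data. Even a perfect selector gains at most $\sqrt{2\log N}$, by the Gaussian maximal inequality. Reaching half of the optimum requires $N\ge e^{T/(4\pi)}$.

\paragraph{Imitating the teacher is not enough.}
Take two designs with features $\pm(1,\dots,1)/\sqrt T$. A teacher that measures all $T$ coordinates and follows the sign of their sum gains $\sqrt{2/\pi}$. Now use its outcomes directly as tokens. All slopes are parallel, so $L(p)=|D_1|=\sqrt{2/(\pi T)}$. Greedy search spends the only useful direction on a token with little influence. Algorithm~\ref{alg:compile} avoids this by choosing the directions in which the simulated randomness is revealed.

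\paragraph{The order of the slopes matters.}
One might hope to replace the Gram--Schmidt sum in Corollary~\ref{cor:formula} by the nuclear norm of the matrix $[D_1,\dots,D_n]$, which ignores order. This fails. Take $2^r$ designs with orthonormal features $e_x$, and output the winner of a knockout tournament in which the sign of each token decides one match. A match between $x$ and $x'$ in round $j$ has slope $\pm2^{j-r}(e_x-e_{x'})/\sqrt{2\pi}$, and that round has $2^{r-j}$ matches. The losers are distinct. Pairing each slope with its loser's feature therefore shows that the nuclear norm is at least $r/\sqrt{2\pi}$. Yet no policy gains more than $\sqrt{2r\log2}$.

\section{Related Work}
\label{sec:related}

\subsection{Bayesian Optimisation and Lookahead}

Standard analyses of GP-UCB and posterior sampling bound regret through the information gain \citep{srinivas2010,russo2014}. \citet{wuthrich2021} treat domains too large for such bounds. For centred priors and exact evaluations, their greedy rules obtain roughly a fraction $\sqrt{\log T/\log|\X|}$ of the expected maximum, which is optimal in the worst case. We instead compare with the best policy for each prior, at the cost of a tailored generator and a larger budget. \citet{frazier2018} surveys multi-step optimal policies, and \citet{chen2017} train optimisation policies on simulated functions. Either kind of policy can serve as a teacher.

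\subsection{Guided Generation}

Our question comes from the prefix values and slow learning loop of \citet{yu2026}. Prefix values also underlie controlled decoding \citep{mudgal2024}, and recent methods guide generative models with acquisition functions \citep{ancilli2026,hu2026}. The slope estimate in Algorithm~\ref{alg:search} is the score-function estimator of \citet{williams1992}.

\subsection{The Geometry of Gaussian Optimisation}

With unlimited measurements, the optimal gain is the expected maximum of a Gaussian process. It is characterised up to constants by the majorising measure theorem \citep{talagrand1987}; see \citet{liu2025} and \citet{zadik2026} for recent proofs. Corollary~\ref{cor:formula} concerns a finite adaptive budget, and its functional is sequential rather than metric.

The closest algorithmic ideas come from spin glasses. \citet{subag2021} and \citet{montanari2019} optimise particular Gaussian models through orthogonal increments, and \citet{addario2020} find the efficient search threshold on Gaussian trees. Our results show that an incremental method is nearly without loss for every kernel, once the generator is chosen suitably. Tracking a covariance martingale under adaptively chosen observations is in the spirit of stochastic localisation \citep{eldan2013}. Revealing the most influential variable first is a familiar device in query complexity \citep{aaronson2014}.

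\section{Conclusion, Limitations, and Outlook}

Under a known Gaussian prior, the planning done by any discovery policy can be moved into a fixed generator. The online search then needs only random completions, a predictive mean and a predictive variance. The loss in expected reward can be made arbitrarily small with polynomially many evaluations.

Several limitations remain. The guarantees are averages over a correctly specified prior. For fixed $\varepsilon$ and $\lambda$, our bound on the number of evaluations is of order $T^4$, and we do not claim that this exponent is optimal. Corollary~\ref{cor:formula} concerns linear measurements, and $L^\star$ is a supremum that we do not know how to compute efficiently. The compiled generator has real-valued tokens, and we do not show that fine-tuning a language model would find it. Finally, rule~\eqref{eq:rule} steers by prediction error, so our theorems do not cover the UCB tilt of \citet{yu2026}. Natural next steps are to train generators directly on discovery length and to determine what survives for non-Gaussian priors.

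\appendix

\section{Notation}

\begin{center}\small
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$g,\ y$ & Real and simulated Gaussian weight vectors.\\
$T,\ v,\ F$ & The teacher's budget, gain and recommendation map.\\
$n,\ z_t,\ D_t$ & The generator's length, tokens and slope vectors.\\
$\ell_t^s,\ L_s,\ L^\star$ & Gram--Schmidt lengths and discovery lengths (Definition~\ref{def:length}).\\
$a_t,\ \xi_t,\ P_t$ & Revealed direction of $y$, its value, and the projection onto the unrevealed part.\\
$J_t,\ \widehat J_t$ & The cross-covariance~\eqref{eq:J} and its estimate.\\
$D'_t,\ Q_t$ & Estimated slope, and the projection away from the earlier estimated slopes.\\
$|\cdot|$ & Euclidean norm.\\
$\|\cdot\|_{\rm op},\ \|\cdot\|_{\rm F},\ \|\cdot\|_*$ & Operator, Frobenius and nuclear norms.\\
\bottomrule
\end{tabular}
\end{center}

\section{Detailed Proofs}
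\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:value}}
\label{app:basic}

We first record a standard fact about adaptive Gaussian conditioning.

\begin{lemma}
\label{lem:gauss}
Let $g\sim\N(0,I_d)$ and let $U$ be independent of $g$. Let $u_1,\dots,u_n$ be orthonormal and $\xi_t=\ip{u_t}{g}$, where $u_t$ is a measurable function of $(U,\xi_{<t})$. Then:
\begin{enumerate}
\item[(i)] $\xi\sim\N(0,I_n)$, and $\xi$ is independent of $U$;
\item[(ii)] given $(U,\xi_{\le t})$, the law of $g$ is $\N\big(\sum_{i\le t}\xi_iu_i,\ I-\sum_{i\le t}u_iu_i^\top\big)$;
\item[(iii)] for every bounded measurable $b:\R^n\to\R^d$,
\[
\E\ip{b(\xi)}{g}=\sum_{t\le n}\E\big\langle\E[\xi_t\,b(\xi)\mid\xi_{<t}],\ u_t\big\rangle.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Claim (ii) holds for $t=0$. Suppose it holds for $t-1$, and condition on $(U,\xi_{<t})$. Then $u_t$ is a fixed unit vector in the subspace on which $g$ is still standard normal. Hence $\xi_t$ is standard normal and independent of the remaining coordinates. This proves (i) and (ii) by induction. By (ii), $\E\ip{b(\xi)}{g}=\sum_t\E\ip{\xi_tb(\xi)}{u_t}$. Conditioning the $t$-th term on $(U,\xi_{<t})$ and using (i) gives (iii).
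\end{proof}

The lemma applies to any policy after Gram--Schmidt orthonormalisation of its measurements. A vanishing residual is replaced by any unit vector orthogonal to the earlier ones. In particular, the gain $v$ of a $T$-measurement policy satisfies
\begin{equation}
\label{eq:sqrtT}
|v|\le\E\Big|\sum_{t\le T}\xi_tu_t\Big|\le\sqrt T.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:value}]
If $\ell_t^0(D)>0$, let $u_t$ be the normalised component of $D_t$ orthogonal to $D_1,\dots,D_{t-1}$. Otherwise, let $u_t$ be a new spare coordinate vector. These vectors are orthonormal, and $\ip{D_t}{u_t}=\ell_t^0(D)$ in both cases. By Lemma~\ref{lem:gauss}(ii), $\sigma_t=\ell_t^0(D)$ and the rule sets $z_t=\ip{u_t}{g}$. Part~(i) shows that the output law is preserved. Part~(iii), with $b(z)=\sum_xp(x\mid z)\phi(x)$, gives the gain $\sum_t\E\ip{D_t}{u_t}=L(p)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:compile}}

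We allow approximate matrices, which we shall need for Theorem~\ref{thm:main}.

\begin{lemma}
\label{lem:key}
In Algorithm~\ref{alg:compile}, let $\widehat J_t$ be a measurable function of the seeds, $c_{<t}$ and $\xi_{<t}$. Put $\delta_t=\|\widehat J_t-J_t\|_{\rm op}$, and let $z\sim\N(0,I_n)$.
\begin{enumerate}
\item[(i)] For every fixed pattern and choice of seeds, the output law is the teacher's, and the generator's slope vectors satisfy $|D_t-D'_t|\le\delta_t$.
\item[(ii)] Let the $c_t$ be independent $\mathrm{Bernoulli}(q)$ variables, with the pattern, the seeds and $z$ mutually independent. Then
\[
\E\sum_{t\le n}\ell^0_t(D')\ \ge\ (1-q)\,\Prob(\Bin(n,q)\ge T)\,|v|-2\,\E\sum_{t\le n}\delta_t.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The pattern and seeds are fixed until Step~4.

\medskip\noindent\emph{Step 1: the output law and the slopes.}
Since $\psi$ preserves $\N(0,1)$, the vector $\xi$ is standard normal. Each $a_t$ is a function of $\xi_{<t}$. By Lemma~\ref{lem:gauss}, the pair $(\xi,y)$ in the algorithm has the same law as if we first drew $y\sim\N(0,I_d)$ and then observed $\xi_t=\ip{a_t}{y}$ in sequence. Hence $F(y)$ has the teacher's law, and
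\[
J_t=\E[\phi(F(y))(P_ty)^\top\mid\xi_{<t}].
\]
The conditional mean of $\phi(F(y))$ given $z_{\le t}$ depends only on $\xi_{\le t}$. At a silent step it is even in $z_t$, so $D_t=0=D'_t$. At a steered step, $z_t=\ip{a_t}{P_ty}$, so $D_t=J_ta_t$, whereas $D'_t=\widehat J_ta_t$. This proves (i).

\medskip\noindent\emph{Step 2: each step costs at most one singular value.}
Define
\[
N_t=\|Q_tJ_t\|_*,\qquad \tau_t=\|Q_tJ_t\|_{\rm op}.
\]
The vectors $a_t$ and $D'_t$, and hence the projections $P_{t+1}$ and $Q_{t+1}$, are functions of $\xi_{<t}$. The tower property gives $\E[J_{t+1}\mid\xi_{<t}]=J_t(I-a_ta_t^\top)$. By convexity of the nuclear norm,
\[
\E[N_{t+1}\mid\xi_{<t}]\ \ge\ \|Q_{t+1}J_t(I-a_ta_t^\top)\|_*.
\]
Now write
\[
Q_tJ_t-Q_{t+1}J_t(I-a_ta_t^\top)=(Q_t-Q_{t+1})\,Q_tJ_t+Q_{t+1}J_ta_ta_t^\top.
\]
The matrix $Q_t-Q_{t+1}$ is a projection of rank at most one. Both terms on the right therefore have rank at most one, and their nuclear norms equal their operator norms.

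At a silent step, $Q_{t+1}=Q_t$. The first term vanishes and the second has norm at most $\tau_t$. At a steered step, the first term has norm at most $\tau_t$. Since $Q_{t+1}\widehat J_ta_t=Q_{t+1}D'_t=0$, the second has norm $|Q_{t+1}(J_t-\widehat J_t)a_t|\le\delta_t$. In both cases,
\begin{equation}
\label{eq:step}
\E[N_{t+1}\mid\xi_{<t}]\ \ge\ N_t-\tau_t-\delta_t.
\end{equation}

\medskip\noindent\emph{Step 3: the initial and final potential.}
We have $\operatorname{tr}J_1=\E\ip{\phi(F(y))}{y}=v$, so $N_1\ge|v|$. Suppose that $\sum_tc_t\ge T$. By induction, after the $j$-th silent step the teacher's first $j$ measurement vectors lie in the span of the revealed directions, and it has received their correct outcomes on $y$. Thus $F(y)$ is a function of $\xi$. Since $\E[P_{n+1}y\mid\xi]=0$, it follows that $J_{n+1}=0$. Summing~\eqref{eq:step} yields
\begin{equation}
\label{eq:sum}
\E\sum_{t\le n}(\tau_t+\delta_t)\ \ge\ |v|\,\mathbf 1\Big\{\sum_{t\le n}c_t\ge T\Big\}.
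\end{equation}
For the other patterns, \eqref{eq:sum} holds because its left side is non-negative.

\medskip\noindent\emph{Step 4: steered steps collect their share.}
We have $J_t=J_tP_t$. At a steered step, the choice of $a_t$ therefore gives
\[
\ell_t^0(D')=|Q_t\widehat J_ta_t|=\|Q_t\widehat J_tP_t\|_{\rm op}\ge\tau_t-\delta_t.
\]
Hence $\ell^0_t(D')\ge(1-c_t)\tau_t-\delta_t$ at every step. Now average over the pattern and seeds. The variable $\tau_t$ depends only on the seeds, $c_{<t}$ and $z_{<t}$, so it is independent of $c_t$. Consequently,
\[
\E\sum_t\ell^0_t(D')\ \ge\ (1-q)\,\E\sum_t\tau_t-\E\sum_t\delta_t.
\]
Combining this with the average of~\eqref{eq:sum} proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compile}]
Take $\widehat J_t=J_t$. Then $\delta_t=0$ and $D'=D$. Lemma~\ref{lem:key}(ii) bounds the average of $L(p)$ over patterns, and some pattern attains at least that average. By Lemma~\ref{lem:key}(i), every pattern gives the required output law.
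\end{proof}

\subsection{Proof of Corollary~\ref{cor:formula}}

Exact prefix search with $T$ tokens is a randomised $T$-measurement policy. Proposition~\ref{prop:value} therefore gives $L^\star(T)\le W(T)$.

For the converse, apply Theorem~\ref{thm:compile} with $n=2T$ and $q=1/2$. By symmetry, $\Prob(\Bin(2T,1/2)\ge T)\ge1/2$, so $W(T)\le4L^\star(2T)$.

It remains to show that $L^\star(2T)\le2L^\star(T)$. Take a generator of length $2T$. Averaging out its last $T$ tokens gives a generator of length $T$ with the same first $T$ slopes. These slopes thus contribute at most $L^\star(T)$. Fixing the first $T$ tokens gives a generator with slopes $D_{T+1},\dots,D_{2T}$. Removing $D_1,\dots,D_T$ from the spans can only increase the distances. The last $T$ slopes therefore also contribute at most $L^\star(T)$.

Finally, if $nq\ge2T+8\log(1/q)$, the Chernoff bound gives
\begin{equation}
\label{eq:chernoff}
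\Prob(\Bin(n,q)<T)\le\Prob(\Bin(n,q)\le nq/2)\le e^{-nq/8}\le q.
\end{equation}
The last assertion now follows from Theorem~\ref{thm:compile}.\qed

\subsection{Proof of Theorem~\ref{thm:noisy}}

Gram--Schmidt lengths can jump under small perturbations. Their regularised versions are stable.

\begin{lemma}
\label{lem:stable}
Let $D$ and $\widetilde D$ be two sequences of $n$ vectors, let $s>0$, and put $Z^2=s^{-2}\sum_t|D_t-\widetilde D_t|^2$. Then, for every $t$,
\[
\ell_t^{s/2}(D)\le\sqrt{1+2Z^2}\ \ell_t^s(\widetilde D).
\]
\end{lemma}

\begin{proof}
For $\alpha\in\R^t$ with $\alpha_t=1$, set $A=|\sum_i\alpha_i\widetilde D_i|$ and $\beta=s|\alpha|$. By Cauchy--Schwarz, $|\sum_i\alpha_iD_i|\le A+Z\beta$. Using $2ZA\beta\le2Z^2A^2+\beta^2/2$, we obtain
\[
(A+Z\beta)^2+\tfrac14\beta^2\le(1+2Z^2)A^2+\big(\tfrac34+Z^2\big)\beta^2\le(1+2Z^2)(A^2+\beta^2).
\]
Minimising over $\alpha$ proves the claim.
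\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Let $U$ collect the randomness used to draw all the completions. We draw it in advance, independently across rounds. Represent the evaluation noise by spare coordinate vectors $e_{ti}$, and the variables $\zeta_t$ by further spare coordinate vectors $f_t$. Then
\[
Y_t=\ip{w_t}{g},\qquad w_t=\widehat D_t+sf_t,\qquad
\widehat D_t=\frac1B\sum_{i\le B}\omega_{ti}\big(\phi(x_{ti})+\sqrt\lambda\,e_{ti}\big).
\]
Each $w_t$ is a function of $(U,z_{<t})$, and $C$ is the Gram matrix of the $w_t$. Let $u_1,\dots,u_n$ be their Gram--Schmidt orthonormalisation. The algorithm computes
\[
z_t=\ip{u_t}{g},\qquad \sigma_t=\ip{w_t}{u_t}=\ell_t^s(\widehat D)\ge s.
\]
The identity with $\ell_t^s(\widehat D)$ holds because the $f_t$ are orthonormal and orthogonal to every $\widehat D_i$.

By Lemma~\ref{lem:gauss}(i), $z$ is standard normal and independent of $U$. In particular, the output law is preserved. Given $z$, the vectors $\omega_{ti}\phi(x_{ti})$, $i\le B$, are independent, with mean $D_t$ and second moment at most one. Adding the orthogonal noise terms gives
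\begin{equation}
\label{eq:mc}
\E\big[\,|\widehat D_t-D_t|^2\,\big|\,z\big]\le\frac{1+\lambda}{B}.
\end{equation}
By Lemma~\ref{lem:gauss}(iii), the gain equals
\[
\sum_t\E\ip{D_t}{u_t}
=\sum_t\E\big[\sigma_t-\ip{\widehat D_t-D_t+sf_t}{u_t}\big]
\ \ge\ \E\sum_t\sigma_t-n\sqrt{\frac{1+\lambda}{B}}-ns.
\]
Put $Z^2=s^{-2}\sum_t|\widehat D_t-D_t|^2$. Lemma~\ref{lem:stable} gives
\[
\sum_t\sigma_t\ge(1+2Z^2)^{-1/2}\sum_t\ell_t^{s/2}(D).
\]
The last sum depends only on $z$, and $\E[Z^2\mid z]\le n(1+\lambda)/(Bs^2)$ by~\eqref{eq:mc}. Since $x\mapsto(1+2x)^{-1/2}$ is convex and decreasing, Jensen's inequality conditional on $z$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{The Monte Carlo estimate.}
Fix the state of Algorithm~\ref{alg:compile} before step $t$, and run the teacher from its start on a vector $y$ with the conditional law in~\eqref{eq:J}. As it runs, extend $a_1,\dots,a_{t-1}$ by applying Gram--Schmidt to its measurements. Replace any vanishing residual by a unit vector orthogonal to all the earlier ones. This produces orthonormal vectors $b_1,\dots,b_T$ in the range of $P_t$, with outcomes $\eta_j=\ip{b_j}{y}$.

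By Lemma~\ref{lem:gauss}, the $\eta_j$ are independent standard normals, and $\E[P_ty\mid\eta]=\bar y$, where $\bar y=\sum_j\eta_jb_j$. Since $F(y)$ is a function of $\eta$,
\[
J_t=\E[\phi(F(y))\,\bar y^\top],\qquad \E\|\phi(F(y))\,\bar y^\top\|_{\rm F}^2\le T.
\]
Let $\widehat J_t$ be the average of $M$ independent copies of $\phi(F(y))\bar y^\top$. Its seed consists of the $MT$ normal variables used as outcomes. The seeds are drawn once, independently across steps. The seed for step $t$ is independent of the state before that step, so
\begin{equation}
\label{eq:delta}
\E\,\delta_t^2\le\E\|\widehat J_t-J_t\|_{\rm F}^2\le T/M.
\end{equation}

\paragraph{The length of the compiled generator.}
Lemma~\ref{lem:key}(ii), \eqref{eq:chernoff} and~\eqref{eq:delta} give
\[
\E\sum_t\ell_t^0(D')\ge(1-q)^2|v|-2n\sqrt{T/M}.
\]
To pass from $D'$ to the true slopes $D$, put $Z^2=4s^{-2}\sum_t\delta_t^2$. By Lemma~\ref{lem:key}(i) and Lemma~\ref{lem:stable}, applied with $s/2$ in place of $s$,
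\[
\ell_t^0(D')\le\ell_t^{s/4}(D')\le(1+\sqrt2\,Z)\,\ell_t^{s/2}(D)\le\ell_t^{s/2}(D)+2Z.
\]
The last step uses $\ell_t^{s/2}(D)^2\le|D_t|^2+s^2/4\le2$. By~\eqref{eq:delta}, $\E Z\le2\sqrt{nT/M}/s$. Averaging over the pattern and seeds, and using~\eqref{eq:params}, we obtain
\begin{equation}
\label{eq:length}
\E\,L_{s/2}(p)\ \ge\ (1-q)^2|v|-\frac{6n^{3/2}}{s}\sqrt{\frac TM}\ \ge\ (1-q)^2|v|-q.
\end{equation}

\paragraph{Value and transfer.}
With the parameters~\eqref{eq:params},
\[
\frac{n(1+\lambda)}{Bs^2}\le q,\qquad ns=q,\qquad n\sqrt{\frac{1+\lambda}{B}}\le q.
\]
Since $(1+2q)^{-1/2}\ge1-q$, Theorem~\ref{thm:noisy} gives a gain of at least $(1-q)L_{s/2}(p)-2q$ on any task, where $L_{s/2}$ is computed with that task's kernel.

Write $D_t=\sum_x\nu_t(x)\phi(x)$, where $\nu_t(x)=\E[z_t\,p(x\mid z)\mid z_{<t}]$. For a fixed generator, these weights do not depend on the task. With $\nu=\sum_i\alpha_i\nu_i$, we have
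\[
\Big|\sum_i\alpha_iD_i\Big|^2=\sum_{x,x'}\nu(x)\,\nu(x')\,k(x,x').
\]
If $\tilde k-\rho^2k$ is positive semidefinite and $\rho\le1$, then each $\ell_t^{s/2}$ computed with $\tilde k$ is at least $\rho$ times its value under $k$. By~\eqref{eq:length}, the average gain on the new task is therefore at least
\[
\rho\,(1-q)\big[(1-q)^2|v|-q\big]-2q\ \ge\ \rho\,(1-\varepsilon)|v|-\varepsilon.
\]
This proves (b), and the case $\tilde k=k$, $\rho=1$ gives the gain bound in (a). Any pattern and seeds for which $L_{s/2}(p)$ is at least its average satisfy all these bounds at once.

By Lemma~\ref{lem:key}(i) and Theorem~\ref{thm:noisy}, the recommendation has the teacher's law, so $\E\,m(X)$ is the same for both. The expected reward thus falls short of the teacher's by at most $\varepsilon(1+|v|)$. By~\eqref{eq:sqrtT}, this is at most $\varepsilon(1+\sqrt T)$.

\paragraph{Computation.}
A generator call uses at most $nM$ simulated runs for the matrices $\widehat J_t$, one run spread over the silent steps, and one for the output. Each run needs only the outcomes of its measurements, so the full vector $y$ is never formed. Every arbitrary unit vector can be chosen in the span of the $n+T$ added spare coordinates, because it must satisfy fewer than $n+T$ orthogonality constraints.

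If the teacher uses only evaluations, every vector that occurs is then a linear combination of $O(nMT)$ features $\phi(x)$ and spare coordinates. Their inner products are given by the kernel. All projections and singular vectors can be computed in their span, which has polynomial dimension. This proves (c).\qed

\end{document}
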